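# A Short Proof that Nesterov-Todd Directions are Newton Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hauser proved that the Nesterov-Todd field of a strictly feasible self-scaled conic program, with a $\mathcal C^5$ barrier and a fixed parameter $\mu>0$, solves the Newton equation of the target map of a $\mathcal C^2$ square-root field. His proof treats a singular boundary value problem by means of Magnus series and a second-order asymptotic analysis of the Nesterov-Todd flow. We obtain the theorem from a single regular initial value problem on the interval $[0,1]$. The proof applies to every self-scaled barrier and gives a real-analytic square-root field, which depends on $\mu$ and on the constraint subspace. It therefore also establishes Hauser's conjecture on higher differentiability.

**Key words.** self-scaled barriers, symmetric cones, Nesterov-Todd direction, Newton method, square-root fields, target maps, parallel transport.

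**AMS subject classification.** Primary: 90C25, 90C51. Secondary: 34A12, 90C22.

## 1 Introduction

In linear programming, the standard primal-dual search direction is the Newton direction for the equations $x_is_i=\mu$ (see e.g. Kojima-Mizuno-Yoshise [12]). Nesterov-Todd [14, 15] extended this direction to self-scaled cones, where it is defined through a scaling and is not visibly a linearization. For semidefinite programming, Todd-Toh-Tütüncü [17] interpreted it as the Newton direction of a system that changes with the current point. Hauser [4, Theorem 3.2] then showed that one system serves the whole strictly feasible domain, and that it can be chosen among the target equations he had introduced in [5, 6].

This article gives a short proof of Hauser's theorem. The argument in [4] rotates a reference square-root field by an orthogonal field, which must solve a transport equation along the Nesterov-Todd flow. That equation degenerates at the central point. Most of [4] is spent on showing that the solution is nevertheless twice differentiable there, by differentiating a Magnus series term by term. To our knowledge the only other treatment is Hauser's later article [7], which also proceeds through the asymptotics of the flow near the central path. Its full text was not available to us, so our detailed comparisons are with [4].

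Our observation is that the degeneracy disappears when the flow line and the rotation are computed together, with the rotation used to prescribe the velocity. The resulting system (3.3) is regular and arrives at the central point at time $1$. Differentiability of the rotation is then ordinary smooth dependence on initial data. No series, variational estimates, linearization theorems or local-to-global extensions are needed.

Several ingredients come from [4, 5, 6]: the rotation of a reference field, the splitting of the Jacobian in Lemma 2.6, the transport equation, the potential in Lemma 3.4 and the exponential change of time. We prove everything we use from those papers. System (3.3) is a moving-frame form of the classical Newton homotopy $f(y(t))=(1-t)f(y(0))$ (see Branin [1], Smale [16] and Hauser-Nedić [10] for the continuous Newton method). Our last step imitates the rescaling of geodesics of a linear connection (see Kobayashi-Nomizu [11, Chapter III]).

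We now fix the setting. Let $E$ be a real vector space of dimension $n$, with dual $E^\sharp$ and pairing $\langle\cdot;\cdot\rangle$. Let $K\subset E$ be a symmetric cone with dual cone $K^\sharp$, and denote interiors by a superscript $\circ$. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, with dual barrier $F_\sharp(s):=\sup_{x\in K^\circ}\{-\langle x;s\rangle-F(x)\}$. We assume throughout that $F$ is *self-scaled*, that is,

$$F''(w)x\in K^{\sharp\circ},\qquad F_\sharp\big(F''(w)x\big)=F(x)-2F(w)-\nu\qquad\forall\,x,w\in K^\circ. \tag{1.1}$$

Put $\mathcal P:=K^\circ\times K^{\sharp\circ}$. Each $z=(x,s)\in\mathcal P$ has a unique *scaling point* $w\in K^\circ$ with $F''(w)x=s$ (Theorem 2.2), and we write $H(z):=F''(w)$.

Let $L\subseteq E$ be a subspace with annihilator $L^\perp$. The space $Z:=L\times L^\perp$ has dimension $n$, and we write its elements as $h=(h_x,h_s)$. Each $(x_0,s_0)\in\mathcal P$ defines a strictly feasible pair of conic programs

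$$\text{(P)}\quad\inf\{\langle x;s_0\rangle: x\in(x_0+L)\cap K\},\qquad\text{(D)}\quad\inf\{\langle x_0;s\rangle: s\in(s_0+L^\perp)\cap K^\sharp\},$$

with *strictly feasible domain* $\mathcal F^\circ:=\big((x_0,s_0)+Z\big)\cap\mathcal P$. For fixed $\mu>0$, the *Nesterov-Todd direction* at $z\in\mathcal P$ is the solution $d(z)=(d_x,d_s)\in Z$ of

$$H(z)d_x+d_s=-\mu F'(x)-s. \tag{1.2}$$

It exists and is unique because $h\mapsto Hh_x+h_s$ is an isomorphism $Z\to E^\sharp$. Indeed, $Hh_x+h_s=0$ implies $\langle h_x;Hh_x\rangle=0$, and hence $h=0$.

Let $V$ be a Euclidean space of dimension $n$, and fix $e_V\in V$ with $\|e_V\|^2=\nu$. A *square-root field* for $(F,e_V)$ is a pair of fields of isomorphisms $X(z):E^\sharp\to V$ and $S(z):E\to V$, defined on $\mathcal P$, such that

$$XF''(x)X^*=\imath,\qquad XF'(x)=-e_V, \tag{1.3a}$$

$$SF_\sharp''(s)S^*=\imath,\qquad SF_\sharp'(s)=-e_V, \tag{1.3b}$$

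$$S=XH. \tag{1.3c}$$

These equations spell out the commutative diagrams of [4]. We state the differentiability class of a field separately. The associated *target map* is

$$\gamma(z):=X(z)s=S(z)x.$$

For the standard barrier of linear programming one can take $e_V=(1,\dots,1)$, $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$, which gives $\gamma(z)=(x_is_i)_i$.

As for notation, $\imath$ is an identity map, $*$ marks adjoints, and square brackets enclose the direction of a derivative. The compact group of orthogonal maps of $V$ that fix $e_V$ is denoted by $\mathcal O(V,e_V)$. Analytic means real-analytic.

## 2 Prerequisite results

We quote three standard facts. For the first two, see [13, Chapter 2] and [14, Sections 2 and 3]. For the third, see [2, Chapters 1 and 2].

**Proposition 2.1 (Nesterov-Nemirovskii).** *The barriers $F$ and $F_\sharp$ are $\mathcal C^3$, have positive definite Hessians, and tend to $+\infty$ at the boundary points of their cones. The maps $-F'$ and $-F_\sharp'$ are mutually inverse bijections between $K^\circ$ and $K^{\sharp\circ}$. Moreover,*

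$$F''(x)x=-F'(x),\qquad F'''(x)[x]=-2F''(x),\qquad\langle x;-F'(x)\rangle=\nu,$$

*and likewise for $F_\sharp$.* □

**Theorem 2.2 (Nesterov-Todd).** *Every $(x,s)\in\mathcal P$ has a unique scaling point $w$, and $H=F''(w)$ satisfies*

$$Hx=s,\qquad HF_\sharp'(s)=F'(x),\qquad HF_\sharp''(s)H=F''(x). \tag{2.1}$$

□

**Theorem 2.3 (Initial value problems).** *Consider $\dot u=f(u,p)$, where $u$ and the parameter $p$ range over finite-dimensional open sets and $f$ is analytic (respectively $\mathcal C^m$, $m\ge1$). Each initial value $u(0)$ determines a unique solution on a maximal forward interval $[0,b)$. If this solution stays in a compact subset of the domain, then $b=\infty$. The solution is jointly analytic (respectively $\mathcal C^m$) in time, initial value and parameter.* □

The next lemma spares us from counting derivatives. It also follows from the classification of self-scaled barriers (Hauser-Güler [8], Hauser-Lim [9]), but a direct proof is short.

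**Lemma 2.4.** *The maps $F$, $F_\sharp$ and $H$ are analytic.*

*Proof.* Differentiate (1.1) with respect to $w$. By (2.1) we have $F_\sharp'(F''(w)x)=F''(w)^{-1}F'(x)$, so the symmetry of $F'''(w)$ gives

$$\big(F'''(w)[x]\big)\,F''(w)^{-1}F'(x)=-2F'(w).$$

Fix $w$. The operator $F'''(w)[x]:E\to E^\sharp$ is linear in $x$, and at $x=w$ it is the invertible operator $-2F''(w)$. Hence $F'(x)$ is a rational function of $x$ near $w$. Thus $F$ is analytic, and so is $F_\sharp$, by the inverse function theorem applied to $-F'$.

Finally, use matrices with respect to dual bases and put $G=F_\sharp''(s)^{1/2}$. The last identity in (2.1) says that $(GHG)^2=GF''(x)G$. Therefore $H=G^{-1}\big(GF''(x)G\big)^{1/2}G^{-1}$, and the positive definite square root is analytic. □

**Lemma 2.5.** *There exists an analytic square-root field for $(F,e_V)$.*

*Proof.* By (2.1), conditions (1.3a) and (1.3b) are equivalent at any point where (1.3c) holds.

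Fix $\bar s\in K^{\sharp\circ}$. In the inner product on $E$ defined by $F_\sharp''(\bar s)^{-1}$, the vector $-F_\sharp'(\bar s)$ has squared length $\nu$. Hence there is a linear isometry $\bar S:E\to V$ that maps it to $e_V$. This means that $\bar S$ satisfies (1.3b) at $\bar s$. Set

$$X(x,s):=\bar S\,H(x,\bar s)^{-1},\qquad S(x,s):=X(x,s)H(x,s).$$

The equivalence at $(x,\bar s)$ gives (1.3a). The equivalence at $(x,s)$ then gives (1.3b). □

Given a differentiable square-root field, define for $h\in Z$

$$M(z)h:=Sh_x+Xh_s,\qquad A(z)[h]:=\big(\partial_xS[h_x]\big)S^{-1}+\big(\partial_sX[h_s]\big)X^{-1}.$$

**Lemma 2.6.** *For all $z\in\mathcal P$ and $h\in Z$ the following hold:*

*i) $M(z):Z\to V$ is invertible, and $M(z)d(z)=\mu e_V-\gamma(z)$.*

*ii) $A(z)[h]$ is a skew-symmetric operator on $V$ that annihilates $e_V$.*

*iii) $\gamma'(z)[h]=M(z)h+A(z)[h]\,\gamma(z)$.*

*Proof.* i) We have $Mh=X(Hh_x+h_s)$, so $M$ is invertible. Applying $X$ to (1.2) gives the formula.

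ii) Let $B=(\partial_xS[h_x])S^{-1}$. Differentiating the two equations (1.3b) with respect to $x$ gives $B+B^*=0$ and $Be_V=0$. For the other summand of $A$, differentiate (1.3a) with respect to $s$.

iii) Differentiate $\gamma=Sx$ with respect to $x$ and $\gamma=Xs$ with respect to $s$, and add the results. □

## 3 Nesterov-Todd directions as target directions

**Theorem 3.1.** *Let $F$ be a $\nu$-self-scaled barrier. Fix $\mu>0$, a subspace $L\subseteq E$, and $e_V\in V$ with $\|e_V\|^2=\nu$. Then there is an analytic square-root field $(X,S)$ for $(F,e_V)$ whose target map $\gamma$ is analytic and satisfies*

$$\gamma'(z)[d(z)]=\mu e_V-\gamma(z)\qquad\forall\,z\in\mathcal P. \tag{3.1}$$

Restricting (3.1) to $\mathcal F^\circ$ gives Theorem 3.2 of [4], which asks for a $\mathcal C^2$ field when $F\in\mathcal C^5$. It also gives Conjecture 3.1 of [4], which asks for a $\mathcal C^{k-2}$ field when $F\in\mathcal C^k$ and $F^{(k)}$ is Lipschitz continuous. The following consequence contains Corollary 3.3 of [4] and is proved in Section 4.

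**Corollary 3.2.** *Let $\gamma$ be the target map constructed for Theorem 3.1, and let $\mathcal F^\circ$ be any strictly feasible domain for the same subspace $L$. Then $\gamma$ maps $\mathcal F^\circ$ diffeomorphically onto an open subset of $V$ containing $\mu e_V$. At every point of $\mathcal F^\circ$, the vector $d(z)$ is the Newton direction for the equation $\gamma(z)=\mu e_V$. The iteration $z\mapsto z+d(z)$ converges quadratically to the root $z_\mu$ from all sufficiently close starting points in $\mathcal F^\circ$.*

To prove the theorem, take an analytic reference field $(\tilde X,\tilde S)$ from Lemma 2.5. Let $\tilde\gamma$, $M$ and $A$ be the objects associated with it, and put $r:=\mu e_V-\tilde\gamma$. Since $A[h]e_V=0$, Lemma 2.6 gives

$$Md=r,\qquad r'[h]=-Mh+A[h]\,r\quad(h\in Z). \tag{3.2}$$

For $z\in\mathcal P$, consider the following initial value problem for a point $y(t)\in\mathcal P$ and a linear map $U(t):V\to V$:

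$$\boxed{\;\begin{aligned}\dot y&=M(y)^{-1}U\,r(z),&\qquad y(0)&=z,\\ \dot U&=A(y)[\dot y]\,U,& U(0)&=\imath.\end{aligned}\;} \tag{3.3}$$

Note that $r$ is evaluated at the initial point $z$, which acts as a parameter. After the first equation is substituted into the second, the right-hand side is analytic in $(y,U,z)$ on all of $\mathcal P\times\operatorname{End}(V)\times\mathcal P$. Let $(y_z,U_z)$ be the solution and $[0,b)$ its maximal forward interval. We omit the subscript when $z$ is fixed. Since $\dot y\in Z$, the curve $y$ stays in $z+Z$.

**Lemma 3.3.** *For $0\le t<b$ we have $U(t)\in\mathcal O(V,e_V)$ and*

$$r(y(t))=(1-t)\,U(t)\,r(z),\qquad d(y(t))=(1-t)\,\dot y(t). \tag{3.4}$$

*Proof.* Write $A$ for $A(y)[\dot y]$. By Lemma 2.6 ii) we have $\dot U^*=-U^*A$ and $Ae_V=0$. Hence $U^*U$ and $U^*e_V$ are constant, so $U\in\mathcal O(V,e_V)$. By (3.2) and (3.3),

$$\frac{d}{dt}\big(U^*r(y)\big)=-U^*A\,r(y)+U^*\big(-M(y)\dot y+A\,r(y)\big)=-r(z).$$

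Thus $U^*r(y)=(1-t)r(z)$, which is the first identity. Applying $M(y)^{-1}$ to that identity gives the second. □

**Lemma 3.4.** *For every $z\in\mathcal P$, the solution of (3.3) exists on $[0,1]$.*

*Proof.* Consider the potential

$$g(x,s):=\langle x;s\rangle+\mu F(x)+\mu F_\sharp(s).$$

By (1.2) and (2.1), its partial derivatives are

$$s+\mu F'(x)=-Hd_x-d_s,\qquad x+\mu F_\sharp'(s)=-d_x-H^{-1}d_s. \tag{3.5}$$

Since $\langle d_x;d_s\rangle=0$, it follows that

$$g'[d]=-\langle d_x;Hd_x\rangle-\langle H^{-1}d_s;d_s\rangle\le0.$$

Suppose that $b\le1$. By (3.4), $\dot y$ is a positive multiple of $d(y)$ on $[0,b)$. Hence $y$ stays in

$$C:=\{u\in(z+Z)\cap\mathcal P:\ g(u)\le g(z)\}.$$

This set is compact. To see this, write $z=(\bar x,\bar s)$. On $(z+Z)\cap\mathcal P$ we have $\langle x-\bar x;s-\bar s\rangle=0$, so

$$g(x,s)=\big(\langle x;\bar s\rangle+\mu F(x)\big)+\big(\langle\bar x;s\rangle+\mu F_\sharp(s)\big)-\langle\bar x;\bar s\rangle. \tag{3.6}$$

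By the definition of $F_\sharp$, the two brackets are at least

$$\tfrac12\langle x;\bar s\rangle-\mu F_\sharp\big(\bar s/(2\mu)\big)\qquad\text{and}\qquad\tfrac12\langle\bar x;s\rangle-\mu F\big(\bar x/(2\mu)\big)$$

respectively. Since $\bar x$ and $\bar s$ are interior points, each bracket is bounded below and tends to $+\infty$ at infinity in its cone. By Proposition 2.1 it also tends to $+\infty$ at the boundary. This proves that $C$ is compact.

Thus $(y,U)$ stays in the compact set $C\times\mathcal O(V,e_V)$ although $b$ is finite, which contradicts Theorem 2.3. □

*Proof of Theorem 3.1.* Define

$$Q(z):=U_z(1).$$

By Lemmas 3.3 and 3.4 and Theorem 2.3, $Q$ is an analytic map $\mathcal P\to\mathcal O(V,e_V)$. Conditions (1.3) are preserved when $X$ and $S$ are multiplied on the left by the same element of $\mathcal O(V,e_V)$. Hence

$$X:=Q\tilde X,\qquad S:=Q\tilde S$$

is an analytic square-root field. Its target map is $\gamma=Q\tilde\gamma$, so that $\mu e_V-\gamma=Qr$.

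Fix $z\in\mathcal P$ and $\tau\in[0,1)$, and write $(y,U)=(y_z,U_z)$. For $0\le t\le1$ put

$$\hat y(t):=y\big(\tau+(1-\tau)t\big),\qquad\hat U(t):=U\big(\tau+(1-\tau)t\big)\,U(\tau)^*.$$

Then $\hat y(0)=y(\tau)$ and $\hat U(0)=\imath$. The chain rule and (3.4) give

$$\frac{d\hat y}{dt}=M(\hat y)^{-1}\hat U\,(1-\tau)U(\tau)r(z)=M(\hat y)^{-1}\hat U\,r(y(\tau)),\qquad\frac{d\hat U}{dt}=A(\hat y)\Big[\frac{d\hat y}{dt}\Big]\hat U.$$

So $(\hat y,\hat U)$ is the solution of (3.3) for the initial point $y(\tau)$. Evaluating it at $t=1$ yields

$$Q(y(\tau))=Q(z)\,U(\tau)^*. \tag{3.7}$$

Apply both sides to $r(y(\tau))=(1-\tau)U(\tau)r(z)$. The result is

$$\mu e_V-\gamma(y(\tau))=(1-\tau)\big(\mu e_V-\gamma(z)\big). \tag{3.8}$$

Since $\dot y(0)=d(z)$, differentiating (3.8) at $\tau=0$ gives (3.1). □

## 4 Consequences for the Nesterov-Todd flow

The proof of Theorem 3.1 is complete. In this section we derive Corollary 3.2 and identify our rotation with the one in [4]. Fix a strictly feasible domain $\mathcal F^\circ$, and restrict all maps to it.

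By (3.2) and (3.5), a zero of $r$ is a critical point of $g$. By (3.6), $g$ is strictly convex on $\mathcal F^\circ$, so $r$ has at most one zero there. By (3.4), $y_z(1)$ is a zero of $r$ for every $z\in\mathcal F^\circ$. All these curves therefore end at the same point $z_\mu$. It is characterized by $s=-\mu F'(x)$, so it is the point of the central path with parameter $\mu$.

*Proof of Corollary 3.2.* By (3.4), the maps $\varphi_t(z):=y_z(1-e^{-t})$, $t\ge0$, form the forward flow of $d$. In particular, each $\varphi_t$ is a diffeomorphism onto its image. We have $\varphi_t(z)\to z_\mu$ as $t\to\infty$, and (3.8) reads

$$\gamma=\mu e_V+e^t\big(\gamma\circ\varphi_t-\mu e_V\big). \tag{4.1}$$

Apply Lemma 2.6 to the field $(X,S)$. Since $\gamma(z_\mu)=\mu e_V$, the second term in part iii) vanishes at $z_\mu$. Hence $\gamma'(z_\mu):Z\to V$ is invertible, and $\gamma$ is injective with invertible derivative on an open neighborhood $N$ of $z_\mu$ in $\mathcal F^\circ$.

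By (4.1), the same is true on each open set $\varphi_t^{-1}(N)$. Any two points of $\mathcal F^\circ$ lie in this set once $t$ is large. Thus $\gamma$ is an injective local diffeomorphism on $\mathcal F^\circ$, which proves the first assertion. Equation (3.1) now becomes

$$d(z)=-\gamma'(z)^{-1}\big(\gamma(z)-\mu e_V\big),$$

which is the second. The third follows because Newton's method converges locally and quadratically to a root at which the Jacobian is invertible and locally Lipschitz continuous [3, Theorem 5.2.1]. □

**Proposition 4.1.** *Let the reference field $(\tilde X,\tilde S)$ be any square-root field of class $\mathcal C^{m+1}$, $m\ge1$. Then the boundary value problem*

$$\Omega'(z)[d(z)]=A(z)[d(z)]\,\Omega(z),\qquad\Omega(z_\mu)=\imath \tag{4.2}$$

*has exactly one $\mathcal C^1$ solution $\Omega:\mathcal F^\circ\to\mathcal O(V,e_V)$. It is $\Omega=Q^*$, and it is of class $\mathcal C^m$.*

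*Proof.* The right-hand side of (3.3) is now $\mathcal C^m$, so the arguments of Section 3 apply and give $Q\in\mathcal C^m$. By (3.7) we have $Q(y(\tau))^*=U(\tau)Q(z)^*$. Differentiating at $\tau=0$ shows that $Q^*$ satisfies the differential equation. Also $Q(z_\mu)=\imath$, because $r(z_\mu)=0$.

Conversely, let $\Omega$ be a $\mathcal C^1$ solution. By (3.4), $\frac{d}{dt}\Omega(y)=A(y)[\dot y]\,\Omega(y)$ on $[0,1)$. Hence $\Omega(y(t))=U(t)\Omega(z)$ there. Letting $t\to1$ gives $\imath=Q(z)\Omega(z)$. □

Problem (4.2) is Problem 3.7 of [4] in coordinate-free form. The case $m=2$ is Theorem 3.8 of [4], whose proof there also uses three continuous derivatives of the reference field. For the same reference field, the two constructions therefore give the same target map on $\mathcal F^\circ$.
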